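# Which agents must measure their own outputs? Noninvasive consensus of passive multi-agent systems with unknown control directions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study output consensus of single-input single-output passive agents with radially unbounded storage functions and unknown control directions. Tang's protocol for this class uses the absolute output of every agent. We determine which of these measurements can be removed when the agents exchange no messages. The protocols considered are ordinary differential equations that must work for the whole class, keep states and inputs bounded, and leave a synchronized network alone. On a strongly connected digraph where every agent knows its neighborhood error, such a protocol exists if and only if the relative measurements of the agents with absolute sensors jointly detect every disagreement. If only neighborhood errors are sensed, $N-1$ of the $N$ agents need absolute sensors. If individual differences are sensed on an undirected graph, these agents must form a weakly connected dominating set. With individual differences on a connected undirected graph and no absolute sensor, the problem is solvable exactly when the control directions are known up to one common sign.

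**Keywords**: output consensus, passivity, unknown control direction, relative measurement, sensor placement

## 1 Introduction

A useful feature of classical consensus protocols is that they need only relative measurements ([13]). This remains true for heterogeneous nonlinear agents that are passive, since diffusive couplings synchronize their outputs without a model of the agents ([1, 4]). Agents that also measure their own outputs are called introspective. Avoiding this extra measurement is an established goal in output synchronization ([6]).

When control directions are unknown, the standard tool is the Nussbaum gain [9]. Consensus of integrator-type agents was obtained in [3] for identical unknown directions and in [10] for nonidentical ones. Later designs treated higher-order or uncertain agents with mixed directions ([7, 11, 12]) and switching graphs ([15]). These works give sufficient conditions for agents of a prescribed structure. Tang [14] assumed only passivity with an unknown sign, and showed that

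$$u_i=-k_i^2\sin(k_i)\,\xi_i,\qquad \dot k_i=y_i\xi_i,\qquad \xi_i=\sum_{j}a_{ij}(y_i-y_j)\tag{1}$$

achieves output consensus on connected undirected graphs and connected balanced digraphs. The factor $y_i$ in the adaptation law, however, requires every agent to be introspective. To our knowledge, it has not been asked whether passive agents really need this measurement, or which of them do.

We answer this question for protocols that, like (1), do not act on a synchronized network. The contributions are as follows.

- We give a necessary and sufficient condition on the set of introspective agents, for strongly connected digraphs that need not be balanced. Necessity holds against all deterministic, possibly time-varying, protocols given by locally Lipschitz differential equations. With the relative measurements of (1), exactly one absolute sensor can be saved.
- When individual differences are sensed on an undirected graph, the condition becomes weakly connected domination. A smooth adaptive diffusive coupling then solves the problem. For example, a star needs one absolute sensor and a ring needs $\lfloor N/2\rfloor$.
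- Without absolute sensors, bounded consensus of all passive agents requires the directions to be known up to a common sign. For this class and this information, an assumption like the identical-sign condition of [3] is therefore unavoidable.

Sections 2 and 3 contain the preliminaries and the problem. The results are proved in Section 4, followed by examples and conclusions.

Notations: $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\mathbf 1$ is the vector of ones. Smooth means $C^\infty$. Integrals written without a differential are taken with respect to time.

## 2 Preliminaries

We first collect the facts on graphs and passive systems used below.

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}\ge 0$ and $a_{ii}=0$. Here $a_{ij}>0$ means that an edge leads from $j$ to $i$. The Laplacian $L$ is defined by $(Ly)_i=\xi_i$, where $\xi_i$ is the neighborhood error in (1). If $\mathcal G$ is strongly connected, then $\ker L=\operatorname{span}\{\mathbf 1\}$ and the left kernel of $L$ is spanned by a positive vector $p$ ([13]). Since $p^{\mathrm T}L=0$ gives $\sum_{i,j}p_ia_{ij}(y_i^2-y_j^2)=0$, we have

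$$\sum_i p_iy_i\xi_i=\frac12\sum_{i,j}p_ia_{ij}(y_i-y_j)^2.\tag{2}$$

For a set $S$ of nodes, let $\mathcal G_S$ be the undirected graph on all $N$ nodes obtained by keeping the edges that end at a node of $S$ and ignoring their orientation. For undirected $\mathcal G$, the set $S$ is called a *weakly connected dominating set* if $\mathcal G_S$ is connected ([5]).

A system $\dot x=f(x,u)$, $y=h(x)$, with scalar $u,y$ and locally Lipschitz $f,h$, is called *admissible* if

$$\dot V\le buy\tag{3}$$

for some constant $b\neq0$ and some radially unbounded $C^1$ function $V\ge0$. Its control direction is $\operatorname{sgn}b$. This is the class of [14], with the radial unboundedness needed for bounded states made explicit.

Throughout, $\mathcal N(k)=k^2\sin k$. The following lemma is the first step in the proof of [14, Theorem 1].

**Lemma 1.** *Let $V\ge0$ and $k$ be $C^1$ functions on $[0,t_f)$ with $\dot V\le-b\,\mathcal N(k)\dot k$, where $b\ne0$. Then $k$ and $V$ are bounded.*

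**Proof**: Let $G(k)=-k^2\cos k+2k\sin k+2\cos k$. Then $V+bG(k)$ is nonincreasing, so $bG(k(t))$ is bounded above. The function $bG$ is unbounded above on each half-line. Hence the continuous function $k$ is bounded, and so is $V$. ∎

## 3 Problem Formulation

Consider $N$ admissible agents

$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad \dot V_i\le b_iu_iy_i,\tag{4}$$

whose dimensions, dynamics and constants $b_i$ are unknown. Agent $i$ senses a vector of relative outputs $z_i=C_iy$. We assume that $C_i\mathbf 1=0$ and that $\xi_i$ is a linear function of $z_i$. The two main cases are:

- *summed sensing*, where $z_i=\xi_i$;
- *edge sensing*, where $z_i$ lists the differences $y_i-y_j$ with $a_{ij}>0$.

Let $S$ be the set of introspective agents. The measurement of agent $i$ is $m_i=(z_i,y_i)$ for $i\in S$ and $m_i=z_i$ otherwise. No messages are exchanged. A *protocol* is a family of finite-dimensional controllers

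$$\dot\eta_i=F_i(t,\eta_i,m_i),\qquad u_i=H_i(t,\eta_i,m_i),\tag{5}$$

with prescribed $\eta_i(0)$ and everywhere defined, locally Lipschitz $F_i,H_i$. It may depend on the graph and the sensors, but not on the agents.

A protocol *solves the consensus problem* if, for all admissible agents and all $x(0)$, the closed-loop solution exists on $[0,\infty)$, $x$ and $u$ are bounded, and $y_i-y_j\to0$ for all $i,j$. It is *noninvasive* if, along every closed-loop solution with admissible agents, $y_1=\dots=y_N$ on $[0,T]$ implies $u=0$ on $[0,T]$.

Our objective is to find all sets $S$ for which a noninvasive protocol solves the consensus problem.

**Remark 1.** Diffusive couplings, including (1), are noninvasive. Without such a requirement, an introspective agent could ignore its neighbors and drive its output to zero by $u_i=-\mathcal N(k_i)y_i$, $\dot k_i=y_i^2$. This produces agreement by destroying all collective motion. Our requirement is weak, since it says nothing once a disagreement has occurred.

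## 4 Main Results

We first prove the general criterion and express it in terms of the graph. We then treat diffusive couplings, networks without introspective agents, and the leader-following case.

Choose locally Lipschitz functions $\mathcal M_j:\mathbb R\to[-1,1]$ such that

$$\mathcal M_j(k)=(-1)^{\lfloor n/2^{j-1}\rfloor}\qquad\text{for } 2\,n!\le k\le(n+1)!,\quad n\ge2.\tag{6}$$

The sign in (6) is determined by the $j$th binary digit of $n$. Every sign pattern of $(\mathcal M_1,\dots,\mathcal M_N)$ therefore occurs for infinitely many $n$. Gains that switch on rapidly growing intervals are classical ([8]), and the use of different frequencies to align several unknown signs follows [7].

**Theorem 1.** *Consider the agents (4) with the measurements of Section 3, and let $\mathcal G$ be strongly connected. A noninvasive protocol solving the consensus problem exists if and only if*

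$$\{v\in\mathbb R^N:\ C_sv=0\ \text{ for all } s\in S\}=\operatorname{span}\{\mathbf 1\}.\tag{7}$$

*Under (7), one such protocol is*

$$\begin{aligned}u_s&=-\mathcal N(k_s)\zeta_s,&\dot k_s&=y_s\zeta_s,&&s\in S,\\ u_j&=-\mathcal M_j(k_j)\xi_j,&\dot k_j&=\xi_j^2,&&j\notin S,\end{aligned}\tag{8}$$

*where $\zeta_s=\operatorname{sgn}(y_s)\min\{|y_s|,\|z_s\|\}$ and all $k_i(0)=0$.*

**Proof of sufficiency**: The protocol (8) is locally Lipschitz and noninvasive, and all $k_i$ are nondecreasing. Let $[0,t_f)$ be the maximal interval of a solution, and put

$$\delta=\max_iy_i-\min_iy_i,\qquad D(t)=\int_0^t\delta^2.$$

The letter $K$ denotes constants independent of $t$ and of the integer $n$ below. All norms on $\mathbb R^N/\operatorname{span}\{\mathbf 1\}$ are equivalent. Hence (2), (7) and the assumptions on $C_i$ give

$$|\xi_i|\le K\|z_i\|,\quad \|z_i\|\le K\delta,\quad \delta\le K\max_{s\in S}\|z_s\|,\quad \delta^2\le K\sum_ip_iy_i\xi_i.\tag{9}$$

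*Step 1:* By Lemma 1, $k_s$ and $V_s$ are bounded for $s\in S$. We claim that for every agent $i$,

$$\int_0^t|y_i\xi_i|\le K\Big(1+\sqrt{k_i(t)D(t)}\Big).\tag{10}$$

Let $i\in S$. At each time, either $\dot k_i=|y_i|\|z_i\|$ or $\dot k_i=y_i^2$. Thus $|y_i\xi_i|\le K(\dot k_i+\delta\,\dot k_i^{1/2})$, and (10) follows from the Cauchy–Schwarz inequality.

Let $i\notin S$. At a given time, choose $s\in S$ with the largest $\|z_s\|$, and note that $|y_i|\le|y_s|+\delta$. If $|y_s|\le\|z_s\|$, then $|y_i|\le K\delta$. Otherwise $|y_s\xi_i|\le K|y_s|\|z_s\|=K\dot k_s$. In both cases,

$$|y_i\xi_i|\le K\Big(\sum_{s\in S}\dot k_s+\delta|\xi_i|\Big).$$

Integration and the Cauchy–Schwarz inequality again give (10).

*Step 2:* Suppose that $\max_{j\notin S}k_j$ is unbounded. Take $n$ for which the sign in (6) equals $\operatorname{sgn}b_j$ for every $j\notin S$. Let $t$ be the first time at which this maximum equals $(n+1)!$.

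For $j\notin S$, passivity gives

$$\int_0^t\operatorname{sgn}(b_j)\mathcal M_j(k_j)\,y_j\xi_j\le V_j(x_j(0))/|b_j|.$$

Let $t'$ be the last time in $[0,t]$ with $k_j\le 2\,n!$. The factor $\operatorname{sgn}(b_j)\mathcal M_j(k_j)$ equals $1$ on $(t',t]$. By (10),

$$\int_0^ty_j\xi_j\le K+2\int_0^{t'}|y_j\xi_j|\le K\Big(1+\sqrt{n!\,D(t)}\Big).$$

The final bound also holds for the agents in $S$, by (10) and the boundedness of their gains. Summing with the weights $p_i$ and using (9), we obtain $D(t)\le K(1+\sqrt{n!\,D(t)})$. Hence $D(t)\le K\,n!$.

On the other hand, $k_j\le KD$ for $j\notin S$, so $(n+1)!\le K\,n!$. This is false for large $n$. Therefore all $k_i$ are bounded.

*Step 3:* Now (9) and (10) give $D\le K(1+\sqrt D)$. Thus $D$ and all $\int_0^t|y_i\xi_i|$ are bounded. For $j\notin S$ we have $\dot V_j\le|b_j||y_j\xi_j|$, so $V_j$ is bounded as well.

It follows that $x$ and $u$ are bounded and $t_f=\infty$. Since $\dot x$ is bounded and the $h_i$ are locally Lipschitz, $\delta^2$ is uniformly continuous. Barbalat's lemma gives $\delta\to0$. ∎

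For necessity, we use admissible agents that reproduce prescribed outputs. Call a scalar signal *generated* if it has the form $g(\tau(t))$, where $\dot\tau=a(\tau)$, the maps $a,g$ are smooth on some $\mathbb R^d$, and $\tau^{\mathrm T}a(\tau)\le0$. Constants are generated, and so are linear combinations of generated signals.

Given a vector $Y$ of generated signals, substitute $y=Y(t)$ into (5). The resulting $u$, on its maximal interval $[0,t_f)$, is the *response* to $Y$. We call $E_i(t)=\int_0^tY_iu_i$ the *work* on agent $i$.

**Lemma 2.** *Suppose that (5) solves the consensus problem, and let $Y$ be a vector of generated signals.*

*(a) If each $E_i$ is bounded above or bounded below on $[0,t_f)$, then $t_f=\infty$, the response and all $E_i$ are bounded, and $Y_i-Y_j\to0$ for all $i,j$.*

*(b) If (5) is noninvasive and $C_iY\equiv0$, then controller $i$ runs for all time and $u_i\equiv0$.*

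**Proof**: Fix a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(w)=1/w$ for $w\ge1$. If $Y_i$ is generated by $(a_i,g_i)$, consider the agent

$$\dot\tau_i=a_i(\tau_i),\qquad \dot w_i=b_i\chi(w_i)g_i(\tau_i)u_i,\qquad y_i=w_i\chi(w_i)g_i(\tau_i).\tag{11}$$

It satisfies (3) with $V_i=(\|\tau_i\|^2+w_i^2)/2$, and $y_i=Y_i$ whenever $w_i\ge1$.

(a) Choose $b_i=\pm1$ and $M\ge0$ with $b_iE_i\ge-M$, and put $w_i=(1+2M+2b_iE_i)^{1/2}\ge1$. Together with the $\tau_i$ and the controller states, these functions solve the closed loop (5), (11) on $[0,t_f)$. The assertions follow from uniqueness of solutions and the assumption on (5).

(b) Let all $N$ agents be copies of the system (11) for the signal $Y_i$, with $w(0)=2$. As long as all $w_j>1$, the outputs agree, so $u=0$ and all $w_j$ remain equal to $2$. This therefore holds for all time. Controller $i$ receives the same measurement here as under $Y$. ∎

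The next lemma supplies generated pulse trains with arbitrarily long pulses. Put $\ell_n=e^{n+1}-e^n$ for $n\geq1$.

**Lemma 3.** *For $n\ge1$ and $T\in[\ell_n,\infty]$ there are smooth pulses $P_{n,T}:[0,T)\to[0,1]$ with the following properties.*

*(a) $P_{n,T}$ has total variation at most $2$ and equals $1$ outside a set of measure at most $\ell_n$. The pulse $P_{n,\infty}$ is eventually equal to $1$, and $P_{n,T}=P_{n,\infty}$ on $[0,T-\ell_n]$ for finite $T$.*

*(b) For all $|\alpha_n|\le2^{-n}$ and $T_n\ge\ell_n$, the concatenation of $\alpha_1P_{1,T_1},\alpha_2P_{2,T_2},\dots$ is generated. If some $T_n=\infty$, the concatenation ends with that pulse.*

**Proof**: Take a smooth unimodal $\phi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Take a smooth $\beta:\mathbb R\to[0,1]$, supported in $(1/3,2/3)$, with $\beta(1/2)=1$. For $\lambda_n\in[0,1]$, consider

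$$\dot\rho=e^{-\rho}\Big(1-\sum_{n\ge1}\lambda_n\beta(\rho-n)\Big),\quad\rho(0)=1,\qquad r=\sum_{n\ge1}\alpha_n\phi(\rho-n).$$

As $\lambda_n$ runs from $0$ to $1$, the time needed to cross $[n,n+1]$ increases continuously from $\ell_n$ to $\infty$. Define $P_{n,T}$ as $\phi(\rho-n)$ during a crossing of duration $T$. The motion on the two outer thirds does not depend on $\lambda_n$ and takes total time less than $\ell_n$. This proves (a).

Put $\tau=1/\rho$, so that $\tau\dot\tau\le0$. As $\tau\downarrow0$, each derivative of the vector field and of the output map is bounded by a polynomial in $1/\tau$ times $2^{-1/\tau}$. Both therefore extend smoothly by zero to $\tau\le0$, which proves (b). ∎

**Proof of necessity in Theorem 1**: Suppose that a noninvasive protocol solves the problem and that (7) fails. Choose $v\notin\operatorname{span}\{\mathbf 1\}$ with $C_sv=0$ for all $s\in S$. We use signals

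$$Y(t)=r(t)v+c(t)\mathbf 1\tag{12}$$

with $r$ and $c$ generated. By Lemma 2(b), the agents in $S$ apply no input. The others measure $rC_iv$. Hence the response $u$, and its integral $U(t)=\int_0^tu$, depend on $r$ but not on $c$. We first choose $r$ to make $U$ unbounded with bounded work. We then choose $c$ to turn the same input into unbounded work.

*Step 1:* Let $c=0$. Call a pulse train $r$ with finite durations *cheap* if all $\int_0^tru_i$ are bounded on the maximal interval of its response. By Lemma 2(a), the response to a cheap train is global and bounded. We claim that some cheap train has unbounded $U$.

Suppose not. If the $n$th pulse starts at $t_n$, integration by parts gives, during that pulse,

$$\Big|\int_{t_n}^tru_i\Big|\le3|\alpha_n|\max_{[t_n,t]}\|U-U(t_n)\|_\infty.\tag{13}$$

We choose pulses inductively so that the response exists on $I_n=[t_n,t_n+T_n]$ and

$$\max_{I_n}\|U-U(t_n)\|_\infty=R_n\ge n,\qquad 0<\alpha_nR_n\le2^{-n}.\tag{14}$$

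Assume that the first $n-1$ pulses have been chosen. Their continuation by zero is cheap, so its $U$ is bounded. Choose $R_n\ge n$ larger than $\sup_{t\ge t_n}\|U(t)-U(t_n)\|_\infty$ for this continuation, and put $\bar\alpha=2^{-n}/R_n$.

Continue instead with $\bar\alpha P_{n,\infty}$. Then $Y\to\bar\alpha v$, whose entries are not all equal. By Lemma 2(a) and (13), $U$ is unbounded on the maximal interval of this response. Choose $\theta>0$ with $\|U(t_n+\theta)-U(t_n)\|_\infty>R_n$, and put $T_n=\theta+\ell_n$.

Now continue with $\alpha P_{n,T_n}$ followed by zero, where $0\le\alpha\le\bar\alpha$. Let $\mathcal A$ be the set of $\alpha$ for which the response exists on $I_n$ and the maximum in (14) is less than $R_n$. By continuous dependence on parameters, $\mathcal A$ is relatively open. It contains $0$, and by Lemma 3(a) it does not contain $\bar\alpha$.

Let $\alpha_n>0$ be the least point of $[0,\bar\alpha]\setminus\mathcal A$. Letting $\alpha\uparrow\alpha_n$ shows that the response for $\alpha_n$ satisfies $\|U-U(t_n)\|_\infty\le R_n$ wherever it exists in $I_n$. By (13), this train is cheap, so its response is global. Since $\alpha_n\notin\mathcal A$, we obtain (14).

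The infinite train so constructed is cheap by (13) and (14). Its $U$ is unbounded because $R_n\ge n$. This contradiction proves the claim.

*Step 2:* Fix a cheap train $r$ with unbounded $U$, and take $\bar u\ge1$ with $\|u(t)\|_\infty\le\bar u$ for all $t$. Put $\gamma_n=2^{-n}/(\ell_n\bar u)$ and $t'_1=0$. Let $t'_{n+1}$ be the first time after $t'_n$ at which $\|U-U(t'_n)\|_\infty=1/\gamma_n$. It exists because $U$ is unbounded, and

$$t'_{n+1}-t'_n\ge1/(\gamma_n\bar u)\ge\ell_n.$$

The vectors $d_n=\gamma_n\big(U(t'_{n+1})-U(t'_n)\big)$ satisfy $\|d_n\|_\infty=1$. There is an infinite set $J$ such that all $d_n$, $n\in J$, lie in one closed orthant.

Let $c$ be the pulse train with durations $t'_{n+1}-t'_n$, with amplitude $\gamma_n$ for $n\in J$ and zero otherwise. Replacing the $n$th pulse by its constant amplitude changes $\int cu_i$ by at most $\gamma_n\ell_n\bar u=2^{-n}$. After this replacement, an unfinished pulse contributes at most $1$ in absolute value. Thus, for $t\in[t'_n,t'_{n+1}]$,

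$$\Big|\int_0^tcu_i-\sum_{m\in J,\ m<n}(d_m)_i\Big|\le2.$$

For every $i$ the sum is monotone in $n$, and for at least one $i$ it is unbounded. The works for (12) are

$$E_i=v_i\int_0^tru_i+\int_0^tcu_i,$$

and the first term is bounded. Hence every $E_i$ is bounded on one side, while some $E_i$ is unbounded. This contradicts Lemma 2(a). ∎

**Remark 2.** Necessity uses only smooth, input-affine agents of dimension at most three, with $V_i=\|x_i\|^2/2$ and $b_i=\pm1$. These agents depend on the protocol, so narrower classes may need fewer sensors. The argument also relies on the boundedness requirement, which is part of the objective in [14]. In Step 2 the outputs do approach agreement, but a state diverges.

For the two main sensing patterns, Theorem 1 gives a criterion on arbitrary digraphs.

**Corollary 1.** *A noninvasive protocol solving the consensus problem exists*

*(a) under summed sensing, if and only if $\mathcal G$ is strongly connected and $|S|\ge N-1$;*

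*(b) under edge sensing, if and only if $\mathcal G$ is strongly connected and $\mathcal G_S$ is connected.*

**Proof**: If $\mathcal G$ is not strongly connected, some nonempty proper set $A$ of nodes receives no edge from outside. Let $Y_i=1$ on $A$ and $Y_i=0$ elsewhere. By Lemma 2(b), $u_i=0$ on $A$. All works then vanish, which contradicts Lemma 2(a).

Let $\mathcal G$ be strongly connected. The left kernel of $L$ is spanned by a positive vector, so any $N-1$ rows of $L$ are independent. Under summed sensing, (7) therefore means $|S|\ge N-1$. Under edge sensing, the left side of (7) consists of the vectors that are constant on each component of $\mathcal G_S$. ∎

The protocol (8) uses distinct labels, and its introspective agents feed back a saturated version of their own outputs. On undirected graphs, both features can be avoided.

**Theorem 2.** *Consider the agents (4) under edge sensing. Let $\mathcal G$ be undirected ($a_{ij}=a_{ji}$), and let $S$ be a weakly connected dominating set. For $i\in S$, let $\kappa_i$ have one entry $\kappa_{ij}$ for each neighbor $j$, and put*

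$$u_i=-\mathcal N(\|\kappa_i\|^2)\sum_ja_{ij}\kappa_{ij}(y_i-y_j),\qquad\dot\kappa_{ij}=a_{ij}y_i(y_i-y_j).\tag{15}$$

*For $i\notin S$, put*

$$u_i=-\cos(k_i)\sum_{s\in S}a_{is}(y_i-y_s),\qquad\dot k_i=e^{-k_i}\sum_{s\in S}a_{is}(y_i-y_s)^2.\tag{16}$$

*For all initial controller states, this noninvasive protocol solves the consensus problem with bounded controller states.*

**Proof**: We work on the maximal interval of a solution.

*Step 1:* For $i\in S$,

$$y_iu_i=-\tfrac12\mathcal N(\|\kappa_i\|^2)\tfrac{d}{dt}\|\kappa_i\|^2,$$

so Lemma 1 bounds $\kappa_i$ and $V_i$. For $i\notin S$, the function $\mu_i=\sum_{s\in S,\,a_{is}>0}\kappa_{si}$ is therefore bounded. The identity $y_i(y_i-y_s)+y_s(y_s-y_i)=(y_i-y_s)^2$ gives

$$y_iu_i=-\cos(k_i)\big(e^{k_i}\dot k_i-\dot\mu_i\big).$$

Since $k_i$ is nondecreasing, integration by parts yields $|\int_0^t\cos(k_i)\dot\mu_i|\le K(1+|k_i(t)|)$. Consequently,

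$$0\le V_i\le K(1+|k_i|)-\frac{b_i}{\sqrt2}\,e^{k_i}\sin\Big(k_i+\frac\pi4\Big).$$

The right side is negative at arbitrarily large values of $k_i$. Thus $k_i$ and $V_i$ are bounded. The solution is therefore global, with bounded states and inputs.

*Step 2:* If $i,j\in S$ are neighbors, then $a_{ij}(y_i-y_j)^2=\dot\kappa_{ij}+\dot\kappa_{ji}$. If $i\notin S$ and $j\in S$, then $a_{ij}(y_i-y_j)^2\le\frac{d}{dt}e^{k_i}$. Hence the difference along every edge of $\mathcal G_S$ is square integrable, and it tends to zero by Barbalat's lemma. Since $\mathcal G_S$ is connected, consensus follows. ∎

We next ask what prior knowledge can replace the absolute sensors altogether. Suppose that the vector $(\operatorname{sgn}b_1,\dots,\operatorname{sgn}b_N)$ is known to lie in a nonempty set $\Sigma\subseteq\{\pm1\}^N$.

**Theorem 3.** *Let $\mathcal G$ be undirected and connected, with edge sensing and $S=\emptyset$. A protocol solving the consensus problem for all admissible agents with directions in $\Sigma$ exists if and only if $\Sigma\subseteq\{\sigma,-\sigma\}$ for some $\sigma\in\{\pm1\}^N$. In that case it can be chosen noninvasive.*

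**Proof**: *Step 1 (necessity):* Let $\sigma,\sigma'\in\Sigma$ with $\sigma'\ne\pm\sigma$. Then $\nu_i=\sigma_i\sigma_i'$ takes both signs. Apply the protocol to

$$\dot x_i=\tfrac12\sigma_i'x_iu_i,\qquad y_i=\nu_ix_i^2,\qquad x_i(0)=1.$$

With $V_i=x_i^2$ we have $\dot V_i=\sigma_iu_iy_i$, so these agents have directions $\sigma$. Put $\theta_i(t)=\sigma_i'\int_0^tu_i$. Then $y_i=\nu_ie^{\theta_i}$. Since outputs of both signs occur, consensus forces $\theta_i\to-\infty$ for every $i$. In particular, all $\theta_i$ stay below some constant $M$.

Fix $\varepsilon>0$. Choose a smooth $\tilde h_i$ with $\tilde h_i(q)=\nu_ie^q-\varepsilon$ for $q\le M$ and $\tilde h_i(q)=1$ for $q\ge M+1$. Consider the agents

$$\dot q_i=\sigma'_iu_i,\qquad\tilde y_i=\tilde h_i(q_i),\qquad q_i(0)=0.$$

A primitive of $\tilde h_i$ tends to $+\infty$ in both directions. After subtracting its minimum, it is a storage function with $\dot{\tilde V}_i=\sigma_i'u_i\tilde y_i$. These agents are thus admissible with directions $\sigma'$.

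Under the input of the first network, $q_i=\theta_i$ and $\tilde y=y-\varepsilon\mathbf 1$. The relative measurements of the two networks coincide, so this is the closed-loop solution of the second network. Its states are unbounded, a contradiction.

*Step 2 (sufficiency):* As in [3], we use one gain function for the whole network. Put

$$u_i=-\sigma_i\sum_ja_{ij}\mathcal M_1(k_{ij})(y_i-y_j),\qquad\dot k_{ij}=a_{ij}(y_i-y_j)^2,\qquad k_{ij}(0)=0.$$

Then $k_{ij}=k_{ji}$. Write $\operatorname{sgn}b_i=\omega\sigma_i$ with $\omega=\pm1$. Summing the passivity inequalities gives

$$\sum_i\frac{V_i}{|b_i|}+\sum_{i<j}\int_0^{k_{ij}}\omega\mathcal M_1(k)\,dk\le K.\tag{17}$$

If $(-1)^n=\omega$ and $k_{ij}\le(n+1)!$, the integral in (17) is at least $k_{ij}-4\,n!$. At the first time when $\max k_{ij}=(n+1)!$, we would thus have $(n+1-2N^2)\,n!\le K$. This fails for large $n$. Hence all $k_{ij}$ and $V_i$ are bounded, and Barbalat's lemma gives consensus. ∎

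**Remark 3.** Step 1 applies to any deterministic causal controller, including centralized and switching ones. It also applies if every agent reads its own output with a common unknown constant bias of size at most $\varepsilon$. Indeed, the first network with bias $0$ and the second with bias $\varepsilon$ give identical readings. Thus no positive bias can be tolerated over the whole class.

Finally, a leader can take the place of the absolute sensors.

**Corollary 2.** *Let a leader have a constant output $y_0$, and let the followers be admissible with respect to the outputs $y_i-y_0$. Suppose that a directed path leads from the leader to each follower. Then*

$$u_i=-\mathcal M_i(k_i)\xi_i,\quad \dot k_i=\xi_i^2,\quad k_i(0)=0,\qquad \xi_i=\sum_{j=0}^Na_{ij}(y_i-y_j),$$

*keeps all states and inputs bounded and gives $y_i\to y_0$.*

**Proof**: Put $\bar y=y-y_0\mathbf 1$. Then $\xi=Q\bar y$, where $Q=L+\operatorname{diag}\{a_{10},\dots,a_{N0}\}$ is a nonsingular M-matrix. Such a matrix admits a positive diagonal $P$ with $PQ+Q^{\mathrm T}P>0$ ([2, Chapter 6]).

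In the sufficiency proof of Theorem 1, take $S=\emptyset$, replace $y$ by $\bar y$ and $\delta$ by $\|\bar y\|$, and let $p_i=P_{ii}$. Then $|\xi_i|\le K\delta$, the last inequality in (9) holds, and (10) is the Cauchy–Schwarz inequality. Steps 2 and 3 apply unchanged. ∎

**Remark 4.** For $y_0=0$, this removes both the absolute measurements and the balance condition from the leader-following results of [14].

## 5 Examples

We illustrate the criteria on several graphs.

First, take the example of [14] with four oscillators

$$\dot x_{i1}=x_{i2},\qquad\dot x_{i2}=-x_{i1}+b_iu_i,\qquad y_i=x_{i2},$$

and the undirected edges $\{1,2\},\{2,3\},\{2,4\},\{3,4\}$. The protocol (1) uses four absolute sensors. Under summed sensing, any three suffice. Under edge sensing, the minimal sets satisfying (7) are $\{2\}$, $\{1,3\}$ and $\{1,4\}$. Thus (15)–(16) synchronizes the oscillators for all nonzero $b_i$ with a single absolute sensor at agent 2. Synchronized oscillations of every amplitude remain closed-loop motions.

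Next, take the path $1-2-3-4$ with edge sensing and $S=\{1,4\}$. Every agent is introspective or has an introspective neighbor. Nevertheless, $v=(1,1,0,0)^{\mathrm T}$ violates (7), and no noninvasive protocol works for all admissible agents. Moving one sensor, so that $S=\{1,3\}$, makes the problem solvable.

Corollary 1 gives the following least numbers of absolute sensors.

| Graph on $N$ nodes | Edge sensing | Summed sensing |
|---|---|---|
| Star or complete graph | $1$ | $N-1$ |
| Undirected path or ring | $\lfloor N/2\rfloor$ | $N-1$ |
| Directed ring | $N-1$ | $N-1$ |

The lower bounds for edge sensing in the last two rows hold because $\mathcal G_S$ needs at least $N-1$ edges, and each introspective agent contributes at most two edges or one edge, respectively.

## 6 Conclusions

We characterized the agents that must measure their own outputs for bounded, noninvasive output consensus of passive systems with unknown control directions, when no messages are exchanged. Explicit protocols achieve consensus whenever the condition holds. For edge sensing on connected undirected graphs, we also determined the knowledge of the directions that makes absolute sensors unnecessary. It remains open whether the necessity part of Theorem 1 extends to discontinuous or randomized protocols, and how partial knowledge of the directions combines with a nonempty set of sensors.

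## References

[1] H. Bai, M. Arcak, and J. Wen: Cooperative Control Design: A Systematic, Passivity-Based Approach. Springer, New York 2011.

[2] A. Berman and R. J. Plemmons: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia 1994.

[3] W. Chen, X. Li, W. Ren, and C. Wen: Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function. IEEE Trans. Automat. Control 59 (2014), 1887–1892.

[4] N. Chopra and M. W. Spong: Passivity-based control of multi-agent systems. In: Advances in Robot Control, Springer, Berlin 2006, pp. 107–134.

[5] J. E. Dunbar, J. W. Grossman, J. H. Hattingh, S. T. Hedetniemi, and A. A. McRae: On weakly connected domination in graphs. Discrete Math. 167/168 (1997), 261–269.

[6] H. F. Grip, T. Yang, A. Saberi, and A. A. Stoorvogel: Output synchronization for heterogeneous networks of non-introspective agents. Automatica 48 (2012), 2444–2453.

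[7] J. Huang, Y. Song, W. Wang, C. Wen, and G. Li: Fully distributed adaptive consensus control of a class of high-order nonlinear systems with a directed topology and unknown control directions. IEEE Trans. Cybernet. 48 (2018), 2349–2356.

[8] A. Ilchmann: Non-Identifier-Based High-Gain Adaptive Control. Springer, London 1993.

[9] R. D. Nussbaum: Some remarks on a conjecture in parameter adaptive control. Systems Control Lett. 3 (1983), 243–246.

[10] J. Peng and X. Ye: Cooperative control of multiple heterogeneous agents with unknown high-frequency-gain signs. Systems Control Lett. 68 (2014), 51–56.

[11] H. E. Psillakis: PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems. arXiv:1803.09362.

[12] D. Qiao et al.: Novel Nussbaum-type function based safe adaptive distributed consensus control with arbitrary unknown control direction. arXiv:2201.09453.

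[13] W. Ren and R. W. Beard: Distributed Consensus in Multi-Vehicle Cooperative Control. Springer, London 2008.

[14] Y. Tang: Output consensus of nonlinear multi-agent systems with unknown control directions. Kybernetika 51 (2015), 335–346. arXiv:1508.03177.

[15] Q. Wang, H. E. Psillakis, and C. Sun: Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies. arXiv:1805.02932.
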